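# What Co-Training Can and Cannot Do with Noise-Tolerant Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Mitchell showed that unlabeled data can boost a weak predictor when two views are consistent and conditionally independent and one of them has a noise-tolerant learner. They asked how far consistency and independence can be weakened. We give an exact answer for methods that use their learners as subroutines. It covers any number of views and labels, any inconsistency between the views, and any dependence carried by finitely many hidden states. The learners may tolerate random noise, lopsided noise, bounded instance-dependent noise, or no noise.

The only obstacle is a finite configuration that we call a *deadlock*. If there is no deadlock, a constant number of rounds of co-training reach any accuracy in polynomial time. If there is one, then relative to an oracle the required learners exist and yet every algorithm needs exponential time.

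One consequence is a complete rule for when tolerance of one kind of label noise implies tolerance of another. For two-sided lopsided noise, only the odds ratio matters.

## 1 INTRODUCTION

Suppose we want to classify web pages, and we have one learning algorithm for the text of a page and another for the links that point to it. Each can survive a certain amount of label noise. We also have a few crude rules of thumb and a large supply of unlabeled pages. Co-training uses what is known about one view to label examples for the other, retrains, and repeats. When does this work? And when it stalls, could a cleverer use of the same two algorithms do better?

Blum and Mitchell [9] gave a sufficient condition. If the views are independent given the label, a weak predictor on one view acts as lopsided random noise on the other. Flipping some labels makes that noise symmetric. They extended the argument to views whose labels are only correlated, and left open how far their assumptions could be relaxed.

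We give a necessary and sufficient condition. Our model specifies how the views are related and what noise each learner tolerates. We identify one basic move: keep or discard each example, and label it, according to what is currently known about its *other* views. A deadlock is a state of incomplete knowledge in which no such move yields usable training data. We prove two theorems.

- Without a deadlock, repeating the move learns the target (Theorem 1).
- With a deadlock, no method that works for all learners with the given tolerances can succeed (Theorem 2).

Co-training is therefore complete among general methods in this model. Section 7 draws three consequences. It compares any two noise models. It gives the exact amount of inconsistency that can be tolerated. It also gives the exact amount of dependence that can be tolerated between a weak predictor and the view it labels.

The results have two limits. The numbers of views, labels and hidden states are constants, and the exponent of the running time depends on them. Also, Theorem 2 is an oracle separation, so a particular concept class may do better through its own structure. Some qualification of this kind is unavoidable at present, since the same theorem without an oracle would imply P ≠ NP.

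## 2 A FORMAL FRAMEWORK

Let $Y$ be a finite set of true labels and $Z$ a finite set of observed labels. A *noise model* $V$ assigns to each $y\in Y$ a nonempty convex polytope $V(y)$ of probability vectors on $Z$. We require these polytopes to be disjoint. A distribution on pairs $(x,z)$ is *$V$-noisy* for a concept $f$ if, for every $x$, the law of $z$ given $x$ lies in $V(f(x))$.

A class $C$ is *$V$-learnable* if some algorithm does the following for every $f\in C$ and every $V$-noisy distribution. In time $\mathrm{poly}(n,1/\epsilon)$, and with probability at least $2/3$, it outputs a circuit $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$. Here examples and concepts have size $O(n)$.

When each $V(y)$ is a single point, we have a fixed noise matrix. This includes noiseless labels and the *$(\alpha,\beta)$ noise* of [9], which flips positive labels with probability $\alpha$ and negative labels with probability $\beta$, where $\alpha+\beta<1$. Random classification noise [2] is the case $\alpha=\beta=\eta$. Letting the flip probability vary with $x$ in $[0,\eta]$ gives Massart noise [18].

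A *scheme* with $r$ views consists of:

1. for each view $i$, a noise model $V_i$;
2. for each view $i$, a finite set $\Sigma_i$ of hidden *states*, where each state $\sigma$ has a label $y(\sigma)$ and a *tag* $t(\sigma)$;
3. a compact semialgebraic set $\mathcal P$ of distributions on $\Sigma_1\times\dots\times\Sigma_r$.

The tag is the output of whatever initial predictor we have for that view. The set $\mathcal P$ may be a single distribution, or all those satisfying some non-strict polynomial inequalities.

An *instance* of the scheme, for classes $C_1,\dots,C_r$, consists of a law $P\in\mathcal P$, targets $f_i\in C_i$, and efficiently computable tag functions $t_i$. It also has, for each state $\sigma\in\Sigma_i$ of positive probability, a distribution $D_{i,\sigma}$ on points $x$ with $f_i(x)=y(\sigma)$ and $t_i(x)=t(\sigma)$. An unlabeled example $(x_1,\dots,x_r)$ is generated by drawing $(\sigma_1,\dots,\sigma_r)$ from $P$ and then each $x_i$ independently from $D_{i,\sigma_i}$. The algorithm is given the tag functions, and its goal is to learn $f_1$.

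In the setting of [9], a state is just a label together with a tag. Further states express dependence between the views that the labels do not explain. A view with only one label has nothing to learn, and its tag serves as side information, such as a noisy annotation. Throughout, constants may depend on the scheme.

### 2.1 A MATRIX REPRESENTATION

Let $J$ be a nonnegative matrix whose rows $\sigma$ carry labels $y(\sigma)$. Think of $J(\sigma,o)$ as the probability that an example has state $\sigma$ and comes with an observation $o$. Suppose that on seeing $o$ we give the example the label $z$ with probability $M(o,z)$, and discard it with the remaining probability. The resulting training data are described by $JM$.

**Definition 1** *The matrix $J$ **splits** for $V$ if there is a nonnegative matrix $M$ such that every row of $JM$ has the form*

$$(JM)(\sigma,\cdot)=d_\sigma v_\sigma,\qquad d_\sigma\ge0,\quad v_\sigma\in V(y(\sigma)),\tag{1}$$

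*and $d_a,d_b>0$ for two rows $a,b$ with different labels.*

Splitting is unaffected by multiplying rows by positive numbers or by deleting zero rows. If a matrix obtained by merging columns of $J$ splits, then so does $J$.

We next describe partial knowledge. A *cell* of view $i$ is a nonempty set of states with a common tag. A *hint system* $Q$ gives, for each view $i$ and state $\sigma$, a distribution $Q_i(\cdot\mid\sigma)$ on the cells containing $\sigma$. Given $(P,Q)$, draw the states from $P$ and then, independently for each view, a cell $B_i$ from $Q_i(\cdot\mid\sigma_i)$. The matrix of a cell $B$ of view $i$ is

$$J_{i,B}(\sigma,o)=\Pr\big[\sigma_i=\sigma,\ B_i=B,\ (B_{i'})_{i'\ne i}=o\big],\qquad \sigma\in B.$$

The cell is *mixed* if this matrix has two nonzero rows with different labels. The cell *splits* if the matrix splits for $V_i$.

**Definition 2** *A **deadlock** is a pair $(P,Q)$, with $P\in\mathcal P$, in which view 1 has a mixed cell and no cell of any view splits.*

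This definition mentions neither concept classes nor algorithms. The existence of a deadlock is a first-order statement about finitely many real numbers. It is therefore decidable when the scheme is described by rational data.

## 3 OVERVIEW AND RELATION TO EARLIER WORK

Our two theorems come from the two sides of Farkas' lemma. If a cell splits, the matrix $M$ produces data on which the learner must succeed. Its hypothesis then breaks the cell into smaller cells, which give better hints to the other views. If the cell does not split, the dual solution is a scoring rule. Properly noisy labels earn a positive score, while labels produced from the hints do not. From this rule we build a class that becomes learnable only on presentation of a high score.

Earlier work relaxes the assumptions of [9] by giving sufficient conditions. Abney [1] allows weak dependence between rules. Balcan, Blum and Yang [4] use expansion together with learners that work from positive data. Balcan and Blum [3] and Blum and Mansour [8] give algorithms specific to linear separators. Blanchard et al. [6] and Lang et al. [17] give statistical guarantees. We know of no earlier criterion that is exact for given noise tolerances.

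The comparison of noise models goes back to Blackwell [5], who showed that one experiment is at least as useful as another for every decision problem exactly when it can simulate the other. Kim and Obara [16] study a weighted form of simulation. Statistically, every invertible noise matrix can be corrected for [19, 21]. Computationally, the known relations include the lemma on lopsided noise in [9], its extension to constant-partition noise [20], and the conjectured hardness of learning noisy parities [7]. Balancing two noise rates by discarding examples appears in [11]. The order that we obtain differs from simulation, even with discarding, because a learned hypothesis can make a further simulation possible.

Our lower bound uses familiar cryptographic devices: a public name in each example [15], a key recovered from the sample [12], and a random choice of oracle [14]. What is new there is that the dual solution decides when the key is released.

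## 4 TWO SMALL CASES

We begin with two labels. Let $J$ have two nonzero rows, labeled 1 and 0. Define its *odds ratio* $R(J)\in[1,\infty]$ as the largest value of $J(1,o)/J(0,o)$ over nonzero columns, divided by the smallest.

**Lemma 1** *Let $\alpha,\beta>0$ and $\alpha+\beta<1$. Then $J$ splits for $(\alpha,\beta)$ noise if and only if*

$$R(J)\ \ge\ \frac{(1-\alpha)(1-\beta)}{\alpha\beta}.\tag{2}$$

**Proof.** The ratio of the two entries of a nonzero nonnegative combination of columns lies between the smallest and largest column ratios. Every value in between is attained. If (1) holds, the two columns of $JM$ have ratios $\frac{d_1(1-\alpha)}{d_0\beta}$ and $\frac{d_1\alpha}{d_0(1-\beta)}$. Their quotient is the right side of (2).

Conversely, if (2) holds, choose two combinations whose ratios are positive, finite, and have exactly this quotient. Scale the first so that row 1 is proportional to $(1-\alpha,\alpha)$. Row 0 is then proportional to $(\beta,1-\beta)$. ■

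For instance, take noise rates $0.4$ and $10^{-4}$. Flipping labels as in [9] gives symmetric noise of rate about $0.29$. Lemma 1 gives about $0.008$, and Corollary 1 will show that no general method does better. Discarding examples changes the class proportions, but a distribution-free learner can absorb this.

With three labels, one move may not be enough. Suppose an annotator reports, at random,

- label $a$ as $\{a\}$ or $\{a,c\}$,
- label $b$ as $\{b\}$ or $\{b,c\}$,
- label $c$ as $\{a,c\}$ or $\{b,c\}$,

and suppose our learner tolerates no noise. No report identifies $c$, so clean data for all three labels cannot be simulated. We can, however, learn to tell $a$ from $b$. Where the resulting hypothesis rules out $b$, the report $\{b,c\}$ identifies $c$, and likewise where it rules out $a$. A second round finishes the job.

## 5 LEARNING WHEN THERE IS NO DEADLOCK

**Theorem 1** *Suppose a scheme has no deadlock and each $C_i$ is $V_i$-learnable. Then there is an algorithm that uses only unlabeled examples, runs in time $\mathrm{poly}(n,1/\epsilon)$, and on every instance outputs a list that with probability at least $0.9$ contains a hypothesis of error at most $\epsilon$ for $f_1$. This holds relative to every oracle.*

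By a Chernoff bound, $O(\epsilon^{-1}\log(n/\epsilon))$ labeled examples then select a hypothesis of error $O(\epsilon)$.

The main difficulty is that the hints come from learned hypotheses, which we do not control. A split might exist and still keep only an exponentially small fraction of the examples. The next lemma shows that we may then pass to a nearby system in which every split is efficient.

We use the Łojasiewicz inequality [10, Corollary 2.6.7]. It says that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|=O(|g_2|^c)$ for some $c>0$.

**Lemma 2** *There are positive constants $F,\Gamma,c$ with the following property. Let $c\ge\theta_0>\dots>\theta_{F+1}>0$ satisfy $\Gamma\theta_{j+1}^c\le\theta_j$ for all $j$. For every pair $(P,Q)$ with $P\in\mathcal P$, there are an index $j\le F$ and a pair $(\tilde P,\tilde Q)$ with $\tilde P\in\mathcal P$ such that:*

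1. *the two pairs are within distance $\Gamma\theta_{j+1}^c$, and zero entries of $P$ are zero in $\tilde P$;*
2. *every cell that splits under $(\tilde P,\tilde Q)$ does so with a matrix $M$ whose row sums are at most 1, and with $d_a,d_b\ge c\theta_j$ for two states $a,b$ with different labels.*

**Proof.** Introduce a variable $\lambda(\sigma,v)\ge0$ for each vertex $v$ of $V_i(y(\sigma))$. Condition (1) becomes

$$(J_{i,B}M)(\sigma,\cdot)=\sum_v\lambda(\sigma,v)\,v,\qquad d_\sigma=\sum_v\lambda(\sigma,v).\tag{3}$$

By scaling, a cell splits exactly when (3) is feasible with $d_a,d_b\ge1$ for some $a,b$ with different labels. After adding slack variables, each choice of $(i,B,a,b)$ gives a system of linear equations in nonnegative variables. Its coefficients are polynomials in $(P,Q)$. Let $\mathcal F$ consist of all minors of all these coefficient matrices, together with the entries of $P$. Put $F=|\mathcal F|$.

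Among the $F+1$ intervals $(\theta_{j+1},\theta_j]$, choose one that contains no value $|p(P,Q)|$ with $p\in\mathcal F$. Let $\mathcal G$ be the set of $p\in\mathcal F$ with $|p(P,Q)|\le\theta_{j+1}$.

The set of all pairs is compact and semialgebraic. For a subfamily of $\mathcal F$ with no common zero on this set, $\max|p|$ is bounded below by a positive constant. So if $c$ is small enough, $\mathcal G$ has a common zero. Apply the Łojasiewicz inequality to the distance from the common zero set and to $\sum_{p\in\mathcal G}|p|$. It gives a common zero $(\tilde P,\tilde Q)$ within distance $O(\theta_{j+1}^c)$ of $(P,Q)$. The constants are uniform because there are finitely many subfamilies. This proves the first claim.

The polynomials are Lipschitz on the set of pairs. So for large enough $\Gamma$, each member of $\mathcal F$ is either zero or at least $\theta_j/2$ in absolute value at $(\tilde P,\tilde Q)$. A feasible system has a solution supported on linearly independent columns. By Cramer's rule, the entries of this solution are $O(1/\theta_j)$. Multiplying it by $c\theta_j$ proves the second claim. ■

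**Proof of Theorem 1.** We may assume that $n\ge2$ and that $\epsilon$ is below a small constant. Put

$$L=\sum_i3^{|\Sigma_i|},\qquad K=(L+1)(F+1),\qquad \theta_0=\epsilon,\qquad\theta_{j+1}=(\theta_j/n)^E,$$

where $E$ is a large constant chosen below. Choose $N_j=\mathrm{poly}(n,1/\theta_j)$ so that $N_j$ examples, each kept with probability at least $c\theta_j$, leave enough for any of the learners at accuracy $\theta_j^3$ with probability $0.99$. This polynomial does not depend on $E$.

The algorithm appears in Table 1. It maintains functions $H_i$ that map each point of view $i$ to a cell. There are polynomially many sequences of moves, so it runs in polynomial time.

> A *move* consists of a view $i$, a cell $B$, states $a,b\in B$ with different labels, an index $j<K$, and a nonnegative matrix $M$ whose entries are multiples of $\theta_K$ and whose row sums are at most 1.
>
> For every sequence of at most $L$ moves:
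>
> 1. For each view $i$, let $H_i(x)$ be the set of states with tag $t_i(x)$.
> 2. For each move in turn:
>    - Draw $N_j$ unlabeled examples and discard those with $H_i(x_i)\ne B$.
>    - For each of the others, let $o=(H_{i'}(x_{i'}))_{i'\ne i}$. Give $x_i$ the label $z$ with probability $M(o,z)$, and otherwise discard it.
>    - Run the learner for view $i$ with accuracy $\theta_j^3$ to obtain $h$. Abandon the sequence if it runs out of examples or time.
>    - Wherever $H_i(x)=B$, change $H_i(x)$ to $B\setminus\{a\}$ if $h(x)=y(b)$, and to $B\setminus\{b\}$ otherwise.
> 3. Add $\phi\circ H_1$ to the list, for every map $\phi$ from cells to labels.

Table 1: Co-training by splitting cells.

Define $\mathrm{err}=\sum_i\Pr[\sigma_i\notin H_i(x_i)]$. Initially this is zero.

*Claim.* Suppose $\mathrm{err}\le\theta_{k+F+1}$, where $0\le k\le K-F-1$. Then either some $\phi\circ H_1$ has error at most $\epsilon$, or there is a move, with $B$ in the range of $H_i$, after which $\mathrm{err}\le\theta_k$ with probability at least $1/2$.

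To prove the claim, let $Q_i(B\mid\sigma)=\Pr_{x\sim D_{i,\sigma}}[H_i(x)=B]$ for cells $B$ containing $\sigma$, and add the remaining probability to the cell $\{\sigma\}$. For states of probability zero, choose $Q_i$ arbitrarily. Apply Lemma 2 to $\theta_k,\dots,\theta_{k+F+1}$, obtaining $j\in\{k,\dots,k+F\}$ and $(\tilde P,\tilde Q)$.

Consider an ideal experiment that draws states and cells from $(\tilde P,\tilde Q)$. It then draws each $x_i$ from $D_{i,\sigma_i}$ conditioned on $H_i(x_i)=B_i$, omitting the conditioning if that event has probability zero. In the real experiment, where $B_i=H_i(x_i)$, the points have the same law given the states and cells. So the total variation distance between the two experiments is

$$\rho\le\mathrm{err}+O(\theta_{j+1}^c)=O(\theta_{j+1}^c).$$

Take $E$ large enough that Lemma 2 applies, that $\rho<\min(\epsilon,c\theta_j)$, and that $\rho N_j\le0.01$.

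If view 1 has no mixed cell under $(\tilde P,\tilde Q)$, its label is a function $\phi$ of its cell in the ideal experiment. Then $\phi\circ H_1$ has error at most $\rho\le\epsilon$.

Otherwise some cell $B$ of some view $i$ splits, since $(\tilde P,\tilde Q)$ is not a deadlock. Take $M,a,b$ from Lemma 2. The ideal probability of $B$ is at least $d_a>\rho$, so $B$ is in the range of $H_i$.

In the ideal experiment, an example is kept with state $\sigma$ and label $z$ with probability $d_\sigma v_\sigma(z)$. Given its state and cell, $x_i$ is independent of the other cells, and hence of $z$ and of being kept. So among kept examples, the law of $z$ given $x_i$ is a mixture of vectors $v_\sigma$ with $y(\sigma)=f_i(x_i)$. By convexity, the kept examples are $V_i$-noisy.

Rounding $M$ down to multiples of $\theta_K$ changes the law of the training set by $O(\theta_KN_j)$, which is at most $0.01$ for large $E$. Thus, with probability at least $2/3-0.03>1/2$, the real move returns an $h$ with error at most $\theta_j^3$ on the ideal training distribution.

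In that distribution, states $a$ and $b$ each have weight at least $c\theta_j$. The move removes the true state from a cell only if that state is $a$ or $b$ and $h$ errs. It therefore increases $\mathrm{err}$ by at most $2\theta_j^2/c$. The new value is at most $\theta_k$, which proves the claim.

Finally, consider the sum of $3^{|B|}$ over all views $i$ and all cells $B$ in the range of $H_i$. It is a positive integer, initially at most $L$. Each move supplied by the claim decreases it, because one cell is replaced by at most two smaller ones. So the first alternative of the claim occurs within $L$ moves. One run therefore succeeds with probability at least $2^{-L}$. Joining the lists from $3\cdot2^L$ runs gives the theorem. ■

## 6 HARDNESS WHEN THERE IS A DEADLOCK

**Theorem 2** *Suppose a scheme has a deadlock. Then there are a constant $\kappa>0$ and an oracle relative to which the following holds. There are $V_i$-learnable classes $C_i$ of efficiently computable concepts such that every algorithm running in time $2^{n/10}$ has, for all large $n$, an instance on which it reaches error at most $\kappa$ for $f_1$ with probability only $2^{-\Omega(n)}$. This remains true if the algorithm is also given $n$ labeled examples.*

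We need two lemmas. The first supplies the scoring rule.

**Lemma 3** *If $J$ does not split for $V$, there are a label $y_J$ and real numbers $s(\sigma,z)$ such that*

$$\sum_\sigma J(\sigma,o)\,s(\sigma,z)\le0\qquad\text{for all }o,z,\tag{4}$$

$$\sum_z v(z)\,s(\sigma,z)\ge\mathbf 1[y(\sigma)\ne y_J]\qquad\text{for all }\sigma\text{ and }v\in V(y(\sigma)).\tag{5}$$

**Proof.** The nonnegative solutions of (3) are closed under addition. Since $J$ does not split, there is a single label $y_J$ such that every solution has $d_\sigma=0$ whenever $y(\sigma)\ne y_J$. Hence the equations

$$\sum_v\lambda(\sigma,v)v(z)-\sum_oJ(\sigma,o)M(o,z)=0,\qquad\sum_{\sigma:\,y(\sigma)\ne y_J}\ \sum_v\lambda(\sigma,v)=1$$

have no nonnegative solution. Farkas' lemma gives multipliers $s(\sigma,z)$ for the first group, and $-1$ for the last equation, that make the coefficient of every variable nonnegative. The coefficient of $M(o,z)$ gives (4). The coefficient of $\lambda(\sigma,v)$ gives (5) at the vertices, and hence on the whole polytope. ■

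The second lemma is a standard tournament argument; compare [13].

**Lemma 4** *Given $V$-noisy examples and a list containing a hypothesis of error at most $\epsilon$, one can find a hypothesis of error $O(\epsilon)$ in polynomial time, with probability $0.99$.*

**Proof.** For labels $y\ne y'$, choose a function $\psi_{yy'}=-\psi_{y'y}$ on $Z$ with mean at least 1 throughout $V(y)$ and at most $-1$ throughout $V(y')$. This is possible because the polytopes are disjoint. Put $\psi_{yy}=0$ and $\Delta(h,h')=\mathbf E[\psi_{h(x)h'(x)}(z)]$. If $h^*$ has error at most $\epsilon$, then for every $h$,

$$\Delta(h^*,h)\ge\Pr[h^*(x)\ne h(x)]-O(\epsilon).$$

Estimate all values of $\Delta$ to within $\epsilon$, and output the $h$ that maximizes the estimate of $\min_{h'}\Delta(h,h')$. Comparison with $h^*$ shows that $\Delta(h,h^*)\ge-O(\epsilon)$. By antisymmetry, $\Pr[h^*(x)\ne h(x)]=O(\epsilon)$. ■

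**Proof of Theorem 2.** Fix a deadlock $(P,Q)$, and consider only cells of positive probability. For such a cell $B$ of view $i$, let $y_B$ and $s_B$ come from Lemma 3 applied to $J_{i,B}$. Let $\pi_B$ be the law of $\sigma_i$ given $B_i=B$.

*The oracle and the classes.* We make the following choices independently for each length $n$, view $i$ and *name* $\nu\in\{0,1\}^n$. Choose a uniform key $k_\nu\in\{0,1\}^n$. For each cell $B$ and string $u\in\{0,1\}^n$, choose a state $g_\nu(B,u)$ independently from $\pi_B$. The oracle answers two kinds of queries for each view.

- EVAL$(\nu,k,B,u)$ returns the label of $g_\nu(B,u)$ if $k=k_\nu$.
- OPEN$(\nu,B,(u_1,z_1),\dots,(u_q,z_q))$ returns $k_\nu$ if $q\ge1$, the strings $u_j$ are distinct, and

$$\sum_{j=1}^q s_B\big(g_\nu(B,u_j),z_j\big)\ge n\sqrt q.\tag{6}$$

In all other cases it refuses.

The points of view $i$ are triples $(\nu',B,u)$, and the tag is read from $B$. The class $C_i$ has one concept $f_\nu$ for each name. Its value is the label of $g_\nu(B,u)$ if $\nu'=\nu$, and a fixed label $y^*$ otherwise. It is efficiently computable from $(\nu,k_\nu)$.

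*Each class is learnable.* Consider any $V_i$-noisy distribution for any concept in $C_i$. Let $\epsilon'$ be $\epsilon$ divided by the number of cells, and let $m$ be a large constant times $(n/\epsilon')^2$. Call a point *heavy* if its probability is at least $1/m$, and *light* otherwise.

The learner first draws $m$ examples. For each name and cell among them, it submits to OPEN the first occurrence of each distinct point, with its observed label. It then draws $m^2$ further examples. For each point that occurs at least $\sqrt m$ times, it records the label whose polytope is nearest to the empirical law of that point's observed labels. By Hoeffding's inequality and a Chernoff bound, with probability $0.99$ every heavy point is recorded and every record is correct.

The learner forms one candidate for each name $\nu$ in the first sample. If it obtained $k_\nu$, the candidate is $f_\nu$. Otherwise the candidate uses the record where there is one, predicts $y_B$ at the remaining points $(\nu,B,u)$, and predicts $y^*$ elsewhere. The constant $y^*$ is one more candidate.

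Let $f_\nu$ be the target. If the points named $\nu$ have total probability at most $\epsilon$, the constant candidate has error at most $\epsilon$. Otherwise $\nu$ appears in the first sample with probability $0.99$, and there are two cases.

Suppose first that for every cell $B$, the light points $(\nu,B,u)$ whose label is not $y_B$ have total probability at most $\epsilon'$. Then the candidate for $\nu$ has error at most $\epsilon$, with or without the key.

Suppose instead that this fails for some $B$. A light point of probability $p$ appears in the first sample with probability at least $mp/2$. So the expected number of distinct such points in the sample is at least $\epsilon'm/2$. By McDiarmid's inequality, the number is at least $\epsilon'm/4$ with probability $0.99$. Given the points, the terms of (6) are independent and bounded. By (5) they all have nonnegative mean, and these points contribute mean at least 1 each. So with probability $0.99$ the score is at least $\epsilon'm/8\ge n\sqrt m$, and the key is returned.

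Lemma 4 now selects a candidate of error $O(\epsilon)$. This argument works for every outcome of the random choices defining the oracle.

*The hard instance.* Choose a random target name $\nu$ for each view. To draw from $D_{i,\sigma}$, draw $B$ from $Q_i(\cdot\mid\sigma)$, and output $(\nu,B,u)$ with $u$ uniform subject to $g_\nu(B,u)=\sigma$. If some required set of strings is empty, we count the algorithm as successful.

Let $T=2^{n/10}$. Give the algorithm $T$ unlabeled examples, and $n$ further examples together with all their states. Then evaluate its hypothesis on $n$ fresh test points from view 1. The whole experiment makes at most $(n+1)T$ oracle queries. We modify it in two steps.

First, we reverse the order of sampling. Draw the states and cells of all examples and test points, and then draw their strings $u$ uniformly. Abort if two strings in the same view coincide. Set the corresponding entries of the target tables $g_\nu$ to the drawn states, and fill the other entries independently from $\pi_B$.

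Let $\hat\pi_B(\sigma)$ be the fraction of strings $u$ with $g_\nu(B,u)=\sigma$. For an outcome without collisions, its original probability divided by its new probability is the product of $\pi_B(\sigma)/\hat\pi_B(\sigma)$ over the sampled points. In the new experiment, except with probability $2^{-\Omega(n)}$, there are no collisions and all these fractions are within $2^{-n/3}$ of $\pi_B(\sigma)$. The product is then $1-O(T2^{-n/3})$ or more. So this step changes the experiment by $2^{-\Omega(n)}$ in total variation.

Second, let the oracle refuse every query about a target name. In this experiment, condition on the names, on all sampled cells and strings, on the revealed states, on the algorithm's coins, and on the oracle's data for all other names and lengths. This determines every query and every prediction. The target keys remain uniform. Within any one view, the entries of the target table remain independent, and each is of one of three kinds:

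- At most $n$ entries are known, from the labeled examples.
- An entry from an unlabeled example whose other cells are $o$ has law proportional to $J_{i,B}(\cdot,o)$.
- Every other entry, including those of the test points, has law $\pi_B$, which is proportional to $\sum_oJ_{i,B}(\cdot,o)$.

By (4), entries of the last two kinds contribute terms of nonpositive mean to (6), whichever labels are submitted. Known entries contribute $O(\min(n,q))=O(\sqrt{nq})$ in total. By Hoeffding's inequality, each OPEN query about a target name satisfies (6) with probability $e^{-\Omega(n^2)}$. Each such EVAL query has the right key with probability $2^{-n}$. The experiments before and after the second step agree until one of these events occurs. So this step also costs only $2^{-\Omega(n)}$.

Now fix a mixed cell of view 1. Each test point falls in it independently with constant probability. In the final experiment, each test point in that cell is misclassified independently with at least constant probability. So for some constant $\kappa>0$, at least $2\kappa n$ test points are misclassified, except with probability $2^{-\Omega(n)}$. In the original experiment, a hypothesis of error at most $\kappa$ makes fewer than $2\kappa n$ mistakes with probability at least $1/2$. Hence the algorithm succeeds with probability $2^{-\Omega(n)}$, on average over the oracle and the names.

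By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle this probability, averaged over names, is $2^{-\Omega(n)}$ for all large $n$. There are countably many algorithms, so one oracle works for all of them. Fixing the names for each algorithm and each $n$ completes the proof. ■

## 7 CONSEQUENCES

Say that a learning guarantee holds *generically* if it holds for all concept classes, relative to every oracle. In particular it then holds with no oracle. A guarantee that fails to hold generically cannot be obtained by using the learners only as subroutines. For $0<\eta<1/2$, write $\omega(\eta)=(1-\eta)/\eta$.

### 7.1 COMPARING NOISE MODELS

The *matrix* of a noise model $W$ has one row for each vertex of each polytope $W(y)$, labeled $y$.

**Corollary 1** *Let $V$ and $W$ be noise models with the same true labels. Then $V$-learnability generically implies $W$-learnability if and only if every set of rows of the matrix of $W$ that includes two different labels splits for $V$.*

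**Proof.** Form a scheme whose first view has these rows as its states, a constant tag, and noise model $V$. The second view has one label, and its states are its tags, namely the observed labels of $W$. Let $\mathcal P$ contain all laws under which the second state has distribution $v$ given that the first is the vertex $v$.

By convexity, every instance gives $W$-noisy data. Conversely, every $W$-noisy distribution is an instance: write the law of the observed label given $x$ as a mixture of vertices, and let the state be the vertex chosen.

Up to row scaling and zero rows, the matrices $J_{1,B}$ are sets of rows of the matrix of $W$. Any set of rows can be made the only cell of view 1 that occurs, by choosing $P$ and $Q$. So the stated condition says exactly that there is no deadlock. Apply Theorem 1 followed by Lemma 4, or else Theorem 2. ■

With Lemma 1, this classifies lopsided noise.

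- When all four rates are positive, tolerance of $(\alpha,\beta)$ noise generically implies tolerance of $(\alpha',\beta')$ noise exactly when
$$\frac{(1-\alpha')(1-\beta')}{\alpha'\beta'}\ \ge\ \frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$
So each such model is equivalent to exactly one symmetric rate, and the symmetric rates form a strict hierarchy.
- The models $(\alpha,0)$ with $0<\alpha<1$ are all equivalent. Indeed, a matrix with two nonzero rows splits for such a model exactly when some nonzero column vanishes on the negative row. These models are incomparable with the models $(0,\beta)$. Both kinds lie strictly between noiseless learning and two-sided noise.

Corollary 1 also says when weak labels are as good as clean ones. A noise matrix serves every noiseless learner exactly when each set of two or more labels has two members that each produce some report that no other member of the set produces. The annotator in Section 4 passes this test. An annotator who names a uniformly random wrong label out of three fails it, although that noise matrix is invertible.

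### 7.2 RELAXING CONSISTENCY

Let the views have nonconstant binary labels $y_1,\dots,y_r$ with any fixed joint law, and be conditionally independent as in Section 5.1 of [9]. Thus a state is a pair $(y_i,t_i)$, and given all labels, each tag is drawn independently from a law depending only on its own label. Assume that each tag can occur with either label; a constant tag means that the view has no initial predictor. Let the learner for view $i$ tolerate random classification noise of rate $\eta_i\in(0,1/2)$.

For a set $S$ of views and $i\notin S$, let $R_i(S)$ be the odds ratio of the joint law of $y_i$ and the observation consisting of all other tags and the labels of the views in $S$. Start from $S=\emptyset$, and add any view $i$ with $R_i(S)\ge\omega(\eta_i)^2$ until none remains.

**Corollary 2** *The concept $f_1$ can be learned generically, in the sense of Theorem 1, if and only if view 1 ends up in $S$.*

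**Proof.** Suppose view 1 is not in the final set $S$. Let the hints reveal the state in the views of $S$, and only the tag in the others. Cells of views in $S$ are not mixed. A cell of a view $i\notin S$ has odds ratio $R_i(S)$, so by Lemma 1 it does not split. This is a deadlock.

Conversely, consider a hint system in which no cell splits. We show that the views of $S$ have no mixed cells, in the order in which they were added. Suppose view $i$ was added to the set $S'$. The cells of the other views determine their tags and, by induction, the labels of the views in $S'$. So merging columns in the matrix of a mixed cell of view $i$ would give a matrix with odds ratio $R_i(S')$. By Lemma 1 that cell would split. Hence there is no deadlock when view 1 is in $S$. ■

For two views with positively correlated labels, put $p_{ab}=\Pr[y_1=a,y_2=b]$. Learning one view lets us learn the other exactly when

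$$p_{11}p_{00}\ \ge\ \omega(\eta)^2\,p_{01}p_{10},$$

where $\eta$ is the tolerance of the other view's learner. As $\eta$ tends to $1/2$, this becomes the inequality $p_{11}p_{00}>p_{01}p_{10}$ behind condition (4) of [9].

For fully consistent views whose initial predictors have odds ratios $R_1,\dots,R_r$, the condition is that $\prod_{i'\ne i}R_{i'}\ge\omega(\eta_i)^2$ for some $i$. A view's own predictor contributes nothing to this product. In particular, with two views, keeping only the examples on which the two predictors agree cannot improve the threshold.

### 7.3 RELAXING INDEPENDENCE

Finally, let $t$ be a binary weak predictor computed from another view, and allow the two views to have any joint distribution. Assume only that

$$\Pr[t=1\mid x_1]\in[\ell_y,u_y]\quad\text{whenever }f_1(x_1)=y,$$

where $0<\ell_0\le u_0<\ell_1\le u_1<1$. No assumption about hidden states is needed here.

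**Corollary 3** *Let $0<\eta<1/2$. A learner for Massart noise of rate $\eta$ generically suffices to learn $f_1$ from the pairs $(x_1,t)$ if and only if*

$$\ell_1(1-u_0)\ \ge\ \omega(\eta)^2\,u_0(1-\ell_1).\tag{7}$$

*A learner for random classification noise of rate $\eta$ generically suffices if and only if (7) holds, $\ell_0=u_0$, and $\ell_1=u_1$.*

**Proof.** The intervals define a noise model $W$, to which we apply Corollary 1. All entries of its matrix are positive, so multiplying by a nonzero $M$ leaves no zero row. A row with odds $\xi$ of reporting 1 is sent to a row with odds

$$\phi(\xi)=\frac{M(1,1)\,\xi+M(0,1)}{M(1,0)\,\xi+M(0,0)}.$$

A split of the full matrix requires $\phi\ge\omega(\eta)$ on positive rows and $\phi\le1/\omega(\eta)$ on negative rows. For random noise these must be equalities. Such a $\phi$ is not constant, so it is injective. Also, $\ln\phi$ is a 1-Lipschitz function of $\ln\xi$. The Lipschitz bound gives (7), and injectivity gives the two further conditions for random noise.

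Conversely, under (7) a suitable map $\phi(\xi)=\lambda\xi$ splits, for Massart noise, every set of rows that includes both labels. The case of random noise is Lemma 1. ■

So for the learners considered in [9], at any fixed noise rate, the weak predictor must be exactly conditionally independent of the view it labels. A learner that tolerates Massart noise buys precisely the room described by (7).

## 8 CONCLUSIONS AND OPEN QUESTIONS

Within our framework, one finite condition determines what a collection of noise-tolerant learners can extract from unlabeled views. Whenever any general method succeeds, it is enough to filter, relabel and retrain a constant number of times. The same condition orders noise models by their computational difficulty.

Three questions remain. First, can the oracle in Theorem 2 be replaced by a standard cryptographic assumption? We do not know how to do this even to separate noise rate $0.1$ from noise rate $0.2$. Second, what happens when the number of hidden states grows with $n$? This is the natural setting for expansion assumptions, and both the number of rounds and the search over matrices would then need to be controlled. Third, which natural concept classes are actually stopped by a given deadlock? Linear separators can be co-trained under independence with no initial predictor [3], so they escape at least one deadlock through their geometry.
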